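\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\lex}{\operatorname{lex}}
\newcommand{\nat}{\operatorname{nat}}
\newcommand{\sev}{\operatorname{sev}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\DP}{\ensuremath{\mathrm{D}^p}}
\newcommand{\Dtwo}{\ensuremath{\Delta^p_2}}

\title{Short proofs on forgetting in heterogeneous and Horn sequences of belief
revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A belief revision is redundant in a sequence if the final doxastic state is the
same without it. Liberatore proved that redundancy is \DP-hard for sequences of
natural and severe revisions, and polynomial for the first of two lexicographic
Horn revisions from the flat doxastic state. Both theorems are proved here in a
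few lines from the definitions. The same arguments answer two questions he left
open. From the flat state, redundancy is \Dtwo-complete for unbounded sequences
of natural and severe revisions, and polynomial for every fixed number of
lexicographic, natural or severe Horn revisions.
\end{abstract}

\section{Introduction}

An agent that forgets one of its past revisions loses nothing if the remaining
ones take it to the same doxastic state. Such a revision is redundant.
Recognizing redundancy is coNP-complete for lexicographic
revisions~\cite{Lib24}. Liberatore~\cite{Lib25} proved two main theorems that
depart from this case. The problem becomes \DP-hard for natural and severe
revisions. It becomes polynomial for the first of two lexicographic Horn
revisions from the flat state.

His hardness proof starts from an order of three classes and compares two final
orders in each of three satisfiability cases. His tractability proof develops a
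characterization of lexicographic redundancy, followed by a variable elimination
algorithm whose analysis takes five lemmas. This article replaces each
development with an elementary observation.

\begin{itemize}

\item A natural or severe revision does nothing exactly when its formula is
already believed. The redundancy of the last revision is therefore decided by
one class of one order. The resulting proof of \DP-hardness computes no final
order. It also works from the flat state, for which \cite{Lib25} shows
NP-hardness with other operators.

\item The negation of a clause is a Horn formula. A negated Horn formula is
therefore handled by trying its clauses one at a time. No simplification
algorithm is needed.

\end{itemize}

The original reduction has a feature beyond the statement of its theorem: the
revision to forget is the first of two. A second short reduction retains this
feature.

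The technique of guarding a formula by fresh variables, so that its
satisfiability moves the minimal models of a revision, is taken
from~\cite{Lib25}. So are the Q-combinations of Section~\ref{horn}. The
\Dtwo-hardness proof follows the method of Liberatore for
inference~\cite{Lib97,Lib23}. Expanding a negated conjunction of clauses is
standard; Horn functions with a Horn complement and differences of Horn
theories are studied by Eiter, Ibaraki and Makino~\cite{EIM98,EIM00}. The
contribution is the use of the two observations for redundancy. The only results
assumed are the completeness of two satisfiability problems~\cite{PY84,Kre88}
and the tractability of Horn satisfiability~\cite{DG84}.

Section~\ref{definitions} recalls the definitions. Section~\ref{mixed} proves
the hardness theorem and Section~\ref{horn} the Horn theorem. Each ends with a
subsection on the corresponding open question, which the two theorems do not
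depend on. Section~\ref{conclusions} concludes.

\section{Definitions}
\label{definitions}

The framework is that of~\cite{Lib25}.

\subsection{Doxastic states}

A doxastic state, or order, is a list $C=[C(0),\ldots,C(k)]$ of nonempty classes
that partition the models over a finite propositional alphabet. Earlier classes
are more plausible. A formula is believed if all models of $C(0)$ satisfy it.
The flat state $\emptyset$ has a single class.

\subsection{Notation simplifications}

A formula is identified with its set of models, and juxtaposition is
conjunction. For example, $a(b\rightarrow G)$ is the set of models of
$a\wedge(\neg b\vee G)$. Empty entries of a list of classes are deleted.

\subsection{Belief revision}

For a satisfiable formula $A$, let $C(i)$ be the first class that intersects
$A$. The minimal models of $A$ in $C$ are $M=C(i)\cap A$.

\begin{description}

\item[Natural revision]\cite{Bou96} moves $M$ to the front:
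\[
C\nat(A)=[M,\ C(0)\setminus M,\ \ldots,\ C(k)\setminus M].
\]

\item[Severe revision]\cite{Rot09} also merges what $M$ overtakes:
\[
C\sev(A)=[M,\ (C(0)\cup\cdots\cup C(i))\setminus M,\ C(i+1),\ \ldots,\ C(k)].
\]

\item[Lexicographic revision]\cite{Nay94} moves all of $A$ to the front:
\[
C\lex(A)=[C(0)\cap A,\ \ldots,\ C(k)\cap A,\
          C(0)\setminus A,\ \ldots,\ C(k)\setminus A].
\]

\end{description}

Natural and severe revisions are only defined for satisfiable formulae.
Lexicographic revision is defined for all. A sequence of revisions is applied
from left to right.

\subsection{Redundancy of revisions}

\begin{definition}
Let $R'$ result from deleting one revision from a sequence $R$. That revision
is redundant in $R$ from the state $C$ if $CR=CR'$.
\end{definition}

Hardness always refers to polynomial-time many-one reductions.

\section{Heterogeneous sequences of revisions}
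\label{mixed}

\subsection{Forgetting the last revision}

The last revision of a sequence is redundant when it does not change the state
it is applied to. For natural and severe revision, this depends on the first
class alone.

\begin{lemma}
\label{believed}
If $A$ is satisfiable and $\rev$ is natural or severe revision, then
$C\rev(A)=C$ if and only if $C(0)\subseteq A$.
\end{lemma}

\begin{proof}
The first class of $C\rev(A)$ is contained in $A$, so equality implies
$C(0)\subseteq A$. Conversely, $C(0)\subseteq A$ gives $i=0$ and $M=C(0)$, for
which both definitions return $C$.
\end{proof}

The problem SAT-UNSAT takes two formulae $F$ and $G$ over disjoint alphabets and
asks whether $F$ is satisfiable and $G$ is not. It is \DP-complete~\cite{PY84}.
Two fresh variables $a$ and $b$ turn it into redundancy, proving Theorem~1
of~\cite{Lib25}.

\begin{theorem}
\label{main}
Redundancy in heterogeneous sequences of natural and severe revisions is
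\DP-hard, even for the last of three revisions from the flat state.
\end{theorem}

\begin{proof}
The sequence is
\[
[\nat(a),\ \nat(a\rightarrow F),\ \sev(S)],
\qquad S=a(b\rightarrow\neg G).
\]
Its three formulae are satisfiable. The first revision produces $[a,\neg a]$.
After the second, the first class is $aF$ if $F$ is satisfiable and $\neg a$
otherwise. By Lemma~\ref{believed}, the third is redundant exactly when this
class is contained in $S$.

The class $\neg a$ is not. The class $aF$ is contained in $S$ if and only if
$abFG$ is unsatisfiable. Since $F$ is satisfiable in this case and the alphabets
are disjoint, this is the unsatisfiability of $G$.
\end{proof}

The argument does not carry over to lexicographic revision, which may change a
state by a formula already believed. For example, $\lex(a\vee b)$ splits the
second class of $[a,\neg a]$.

\subsection{Forgetting the first revision}

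The reduction in~\cite{Lib25} tests a natural revision that is followed by one
severe revision, from a fixed order of three classes. This restriction also
comes down to a containment, and two classes suffice.

\begin{theorem}
\label{first}
The redundancy of $\nat(N)$ in $[\nat(N),\sev(S)]$ is \DP-hard from the fixed
state $C=[a,\neg a]$.
\end{theorem}

\begin{proof}
An instance of SAT-UNSAT is mapped to the satisfiable formulae
\[
N=b(a\rightarrow F), \qquad S=a(b\rightarrow G).
\]
The set $M$ of the minimal models of $N$ in $C$ is $abF$ if $F$ is satisfiable
and $\neg ab$ otherwise. Since $S\subseteq a$,
\[
C\sev(S)=[S,\ a\setminus S,\ \neg a],
\qquad
C\nat(N)=[M,\ a\setminus M,\ \neg a\setminus M].
\]

If $M$ intersects $S$, the first class of $C\nat(N)\sev(S)$ is $M\cap S$. It
differs from $S$ because $M\subseteq b$ and $a\neg b\subseteq S$. Otherwise,
$S\subseteq a\setminus M$ and
\[
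C\nat(N)\sev(S)=[S,\ (a\cup M)\setminus S,\ \neg a\setminus M].
\]
This is $C\sev(S)$ if $M=abF$. It is not if $M=\neg ab$, since its last class
is then $\neg a\neg b$.

Redundancy therefore holds exactly when $F$ is satisfiable and $M\cap S=abFG$ is
empty, that is, when $F$ is satisfiable and $G$ is not.
\end{proof}

\subsection{Unbounded sequences}

The gap between \DP-hardness and membership in \Dtwo{} is left open
in~\cite{Lib25}. Lemma~\ref{believed} closes it, because it turns inference into
redundancy and inference is \Dtwo-hard~\cite{Lib97,Lib23}. A direct proof is
given, which repeats the first two revisions of Theorem~\ref{main} once per
variable.

Models over $x_1,\ldots,x_n$ are compared as binary numbers, with $x_1$ the most
significant digit. Deciding whether a formula $F$ is satisfiable and its
greatest model satisfies $x_n$ is \Dtwo-complete~\cite{Kre88}.

\begin{theorem}
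\label{complete}
Redundancy in unbounded sequences of natural and severe revisions from the flat
state is \Dtwo-complete. Hardness holds both for the last revision and for the
first.
\end{theorem}

\begin{proof}
\emph{Membership.}
This part is known~\cite{Lib24,Lib25}. Each of $m$ revisions adds at most one
class. The classes are stored as outputs of one Boolean circuit, to which each
revision adds its formula and $O(m)$ gates. A satisfiability oracle finds the
first class that intersects the formula, detects the empty classes, and compares
the two final states class by class.

\medskip\noindent
\emph{The last revision.}
Let $y_1,\ldots,y_n$ be fresh variables, and let $D=\emptyset R$ where
\[
R=[\nat(y_1),\ \nat(y_1\rightarrow Fx_1),\ \ldots,\
   \nat(y_n),\ \nat(y_n\rightarrow Fx_n)].
\]
Inductively, the first class $T$ before the $i$-th pair of revisions does not
depend on $y_i,\ldots,y_n$. After $\nat(y_i)$, the first two classes are $Ty_i$
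and $T\neg y_i$. If $TFx_i$ is satisfiable, the next revision makes $Ty_iFx_i$
the first class, and step $i$ is said to succeed. Otherwise, it makes
$T\neg y_i$ the first class.

Step $i$ thus succeeds exactly when a model of $F$ satisfies $x_i$ and the
variables $x_j$ of all earlier successful steps. No step succeeds if $F$ is
unsatisfiable. Otherwise, by induction, step $i$ succeeds exactly when the
greatest model $I$ of $F$ satisfies $x_i$: if it does, $I$ is the required model;
if it does not, the required model would be greater than $I$.

The instance is therefore positive if and only if $D(0)\subseteq y_n$. By
Lemma~\ref{believed}, this is the redundancy of $\sev(y_n)$ appended to $R$.

\medskip\noindent
\emph{The first revision.}
Let $z$ and $w$ be fresh, $p=\neg zw$ and $q=\neg z\neg w$. Prefixing a list of
revisions or classes by $z$ means conjoining $z$ to each of its formulae. Let
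$M$ be the minimal models of $y_n$ in $D$, and let $D\setminus M$ be the list
$D$ with $M$ removed from every class. Then $D'=D\nat(y_n)$ is
$[M,D\setminus M]$. The table lists a sequence and the states it goes through
from $\emptyset$, with and without its first revision.
\[
\begin{array}{l|l|l}
\text{revision} & \text{with } \sev(p) & \text{without } \sev(p)\\ \hline
\sev(p)          & [p,\ \neg p]                     & [\true]\\
\nat(z)          & [z,\ p,\ q]                      & [z,\ \neg z]\\
zR               & [zD,\ p,\ q]                     & [zD,\ \neg z]\\
\nat(\neg z)     & [p,\ zD,\ q]                     & [\neg z,\ zD]\\
\nat(q\vee zy_n) & [zM,\ p,\ z(D\setminus M),\ q]   & [q,\ p,\ zD]\\
\nat(p)          & [p,\ zD',\ q]                    & [p,\ q,\ zD]\\
\nat(q)          & [q,\ p,\ zD']                    & [q,\ p,\ zD]
\end{array}
\]
The first revision is redundant if and only if $D'=D$. By Lemma~\ref{believed},
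this is again $D(0)\subseteq y_n$.
\end{proof}

\section{Short Horn sequences}
\label{horn}

A Horn formula is a conjunction of clauses having at most one positive literal
each. Its satisfiability is decidable in linear time~\cite{DG84}. A
Q-combination of $S_1,\ldots,S_m$ is a conjunction that takes either $S_i$ or
$\neg S_i$ for each $i$.

\begin{lemma}
\label{combinations}
Let $S_1,\ldots,S_m$ be Horn formulae of $k_1,\ldots,k_m$ clauses. Their
satisfiable Q-combinations are determined by $(k_1+1)\cdots(k_m+1)$
satisfiability tests on Horn formulae of linear size.
\end{lemma}

\begin{proof}
A model satisfies $\neg S_i$ exactly when it satisfies $\neg c$ for some clause
$c$ of $S_i$. A Q-combination is therefore satisfiable if and only if some way
of replacing each of its negated formulae by such a $\neg c$ yields a
satisfiable formula. That formula is Horn, since $\neg c$ is a conjunction of
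literals. Over all Q-combinations, position $i$ has $k_i+1$ alternatives: $S_i$
and the negations of its clauses.
\end{proof}

\subsection{Binary Horn sequences}

The second main theorem of~\cite{Lib25} follows by writing down the two orders.

\begin{theorem}
\label{two}
The redundancy of the first of two lexicographic Horn revisions from the flat
state is decidable in polynomial time.
\end{theorem}

\begin{proof}
By definition,
\begin{align*}
\emptyset\lex(S_2) &= [S_2,\ \neg S_2],\\
\emptyset\lex(S_1)\lex(S_2) &=
   [S_1S_2,\ \neg S_1S_2,\ S_1\neg S_2,\ \neg S_1\neg S_2].
\end{align*}
The second list cuts each entry of the first in two. The orders coincide if and
only if each cut leaves an empty part. The four parts are the Q-combinations of
$S_1,S_2$, and Lemma~\ref{combinations} tells which are empty.
\end{proof}

The same tests decide whether $S_1$ is equivalent to $\neg S_2$, the purpose of
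the variable elimination algorithm in~\cite{Lib25}. This equivalence is the
unsatisfiability of both $S_1S_2$ and $\neg S_1\neg S_2$.

\subsection{Ternary and longer Horn sequences}

The case of three lexicographic Horn revisions is left open
in~\cite{Lib24,Lib25}. Lemma~\ref{combinations} covers it and every other fixed
length, even when the operators are mixed.

\begin{theorem}
\label{fixed}
For every fixed $m$, the redundancy of any revision in a sequence of $m$
lexicographic, natural or severe Horn revisions from the flat state is decidable
in polynomial time.
\end{theorem}

\begin{proof}
Lemma~\ref{combinations} lists the satisfiable Q-combinations of the $m$
formulae in polynomial time. They partition the models into at most $2^m$
nonempty blocks. Each of the formulae is a known union of blocks, and so is the
only class of the flat state. The three operators are defined by unions,
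intersections, differences and emptiness tests. They can therefore be executed
on sets of blocks in place of sets of models. Doing so with and without the
given revision and comparing the results takes a time that depends on $m$ only.
\end{proof}

\section{Conclusions}
\label{conclusions}

Forgetting a natural or severe revision is hard to assess because it includes
the question of whether a formula is believed. This gives \DP-hardness with
three revisions from the flat state, and \Dtwo-completeness with unboundedly
many. A fixed number of Horn revisions from the flat state is easy because the
formulae cut the models into a fixed number of blocks, each testable for
emptiness clause by clause.

The other results of~\cite{Lib25}, such as those on model comparison and on deep
severe revision, are neither used nor reproved. Two matters are not settled by
these arguments. The degree of the polynomial in Theorem~\ref{fixed} grows with
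$m$, and no attempt is made to show this necessary. The hardness proofs also say
nothing about operators other than natural and severe revision, in particular
those that may alter a state by a formula already believed.

\end{document}
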